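# Light-Cone Deconvolution: The Sample Complexity of Learning Chaotic Networks from a Noisy Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical network evolves by local rules, each of which updates one vertex from its neighbors. We study how long a single trajectory must be observed, under Gaussian measurement noise, to learn unknown Lipschitz rules to accuracy $\varepsilon$. Chaotic trajectories generally cannot be denoised, and classical deconvolution needs exponentially many observations in a power of $1/\varepsilon$. We show that, for large expansive networks, the answer is governed by the volume $V(r)$ of a space-time ball of radius $r$. On every connected bounded-degree graph with $N\ge\log(1/\varepsilon)$ vertices, the sample complexity lies between $\exp\{cV(c\log(1/\varepsilon))\}$ and $\exp\{CV(C\log(1/\varepsilon))\}\log(2N)$. Apart from the factor $\log(2N)$, this is $\exp\{\Theta(\log^{D+1}(1/\varepsilon))\}$ on a $D$-dimensional lattice and $\exp\{\varepsilon^{-\Theta(1)}\}$ on an expander. The upper bound needs no mixing assumption and no knowledge of the edges or the exact noise level. The lower bound holds for smooth scalar maps with arbitrarily weak coupling, at every positive noise level.

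**Keywords:** Learning dynamical systems; coupled map lattices; measurement error; deconvolution; minimax sample complexity.

## 1 Introduction

Networks of coupled maps are a standard model of spatiotemporal chaos (Bunimovich and Sinai, 1988). Although the state is high-dimensional, each update rule involves only a few variables. One may therefore hope to learn the rules from a trajectory of moderate length.

Measurement noise complicates this task. Lalley (1999) proved that hyperbolic trajectories cannot be consistently recovered under Gaussian noise. Lalley and Nobel (2006) extended this result and asked "whether estimation is still possible when noise removal is not." McGoff, Mukherjee and Pillai (2015) list finite-sample guarantees under observational noise as an open direction, with networks among their motivating examples.

These questions were posed in general terms. We settle a quantitative form of them for large networks: how many noisy observations are needed to learn the rules? Treating each rule as an errors-in-variables regression suggests exponentially many in a power of $1/\varepsilon$. Counting the variables in each rule suggests polynomially many. On lattices, neither answer is correct.

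The key idea is that, in an expansive system, a coarse picture of a space-time neighborhood determines the state at its center to high precision. We call this neighborhood the *light cone*. The coarse picture cannot be recovered at each time, but its distribution over time can be estimated. We propose *light-cone deconvolution* (LCD), which does so at a cost exponential in the volume of the cone. We then prove that this cost is unavoidable.

**Contributions.**

- We prove an upper bound for every expansive trajectory, with unknown rules, edges and noise level. It is quasi-polynomial in $1/\varepsilon$ on lattices and logarithmic in the number of vertices.
- We prove a lower bound of the same form on every connected bounded-degree graph. It rules out a polynomial rate that is uniform in the size of the network.
- We construct a band-limited kernel that localizes $p$ coordinates simultaneously with squared spectral radius $O(p)$. This avoids the extra logarithmic factor of a coordinatewise construction and makes the two bounds match.

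**Related Work.** Lalley (1999) and Lalley and Nobel (2006) denoise expansive systems under sufficiently small bounded noise. Our analysis uses their observation that approximately matching windows have nearly equal centers. McGoff, Mukherjee, Nobel and Pillai (2015) prove consistency of maximum likelihood in parametrized families. Steinwart and Anghel (2009) consistently learn the best forecaster from a noisy input, which differs from the underlying rule. Blanke, Bosq and Guégan (2003) study nonparametric estimation for noisy systems, and Maldonado (2011) gives fluctuation bounds.

More recently, Kachaiev, Villa and Rosasco (2026) analyze learning from one trajectory when noise enters the dynamics. Huang, Botvinick-Greenhouse and Yang (2026) show numerically that matching measures is more robust to measurement noise than matching points. These works do not determine the sample complexity of learning a network under measurement noise.

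For independent data, Gaussian deconvolution and errors-in-variables regression have logarithmic minimax rates (Carroll and Hall, 1988; Fan and Truong, 1993). Our fitting step follows moment methods for mixtures, including the choice of the largest feasible noise variance (Lindsay, 1989; Wu and Yang, 2020). Building a positive kernel as a square goes back to Fejér; see Yudin (1976) for several variables. The removal of a union-bound logarithm has a counterpart in robust polynomials (Buhrman et al., 2007; Sherstov, 2013). The lower bound uses classical Riesz products and the standard comparison of a noisy channel with an erasure channel.

## 2 Problem Setup

We write $|\cdot|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm. Lipschitz constants refer to the maximum norm.

### 2.1 Network dynamics and observations

**Local rules and noisy measurements.** Let $G$ be a connected graph with $N$ vertices and maximum degree at most $\Delta$. Let $B(v,r)$ be the ball of radius $r$ around $v$. The states $x_{v,t}\in[0,1]^d$, $t\in\mathbb Z$, satisfy
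$$x_{v,t+1}=f_v\big(x_{B(v,1),t}\big),$$
where each $f_v$ is an unknown $L$-Lipschitz function with values in $\mathbb R^d$, and $L\ge1$. We observe
$$y_{v,t}=x_{v,t}+\sigma z_{v,t},\qquad z_{v,t}\overset{\rm iid}{\sim}N(0,I_d),\qquad 1\le t\le n.$$
The trajectory is fixed. It need not be stationary or mixing.

**Sensitive dependence.** Fix $\rho\in(0,1]$, $\lambda\in(0,1)$ and $A\ge1$.

**Assumption 1 (Expansiveness).** For all $v,t,t'$ and integers $m\ge0$,
$$\max_{u\in B(v,m),\,|i|\le m}|x_{u,t+i}-x_{u,t'+i}|\le\rho\quad\Longrightarrow\quad|x_{v,t}-x_{v,t'}|\le A\lambda^m.$$

Weakly coupled expanding maps satisfy this assumption. Indeed, suppose $f_v$ is the sum of a $\gamma$-Lipschitz coupling and a map of $x_v$ that expands distances between $\rho$-close visited states by a factor $\Lambda>1+\gamma$. The discrepancy at $(v,t)$ is then at most $(1+\gamma)/\Lambda$ times the largest discrepancy on $B(v,1)\times\{t,t+1\}$. Iteration gives Assumption 1.

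Let $\mathcal C(G)$ be the class of all rules and trajectories satisfying these conditions. The light-cone volume is
$$V(r)=(2\lfloor r\rfloor+1)\max_v|B(v,\lfloor r\rfloor)|,$$
where $|B|$ denotes cardinality for a set $B$.

### 2.2 Statistical challenges

1. **Unrecoverable states.** We cannot first denoise and then regress.
2. **Loss of high frequencies.** Noise multiplies the Fourier coefficient at $b$ by $e^{-\sigma^2\|b\|_2^2/2}$. Frequencies of order $1/\varepsilon$ are therefore very expensive.
3. **Growing neighborhoods.** The number of coordinates needed to determine one state grows with the required precision.

### 2.3 Learning target and sample complexity

A learner returns, for each $v$, an $L$-Lipschitz function $\widehat f_v$ of the network state $x_t=(x_{u,t})_u$. Its loss is the prediction error at the noise-free states:
$$\ell_v=\frac1{n-1}\sum_{t=1}^{n-1}\big|\widehat f_v(x_t)-x_{v,t+1}\big|.$$
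This also controls the error under any other law of the state. The additional term is $2L$ times the Wasserstein distance between that law and the empirical law, on the coordinates used by $f_v$ and $\widehat f_v$.

**Definition 1 (Sample complexity).** Let $n^\star(\varepsilon)$ be the smallest $n_0$ such that, for every $n\ge n_0$, some learner satisfies
$$\sup_{\mathcal C(G)}\mathbb E\max_v\ell_v\le\varepsilon.$$
The learner may know $G$, $\sigma$ and the class constants.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,\Delta,L,\rho,\lambda,A$ and the noise level or its upper bound. They never depend on $N$ or $\varepsilon$.

## 3 Light-Cone Deconvolution

We first show that low Fourier frequencies on a light cone determine the law of its center at fine scales. This leads to the learner and its guarantee. We then give the matching lower bound. Proofs are in Appendices A and B.

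Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We equip $\mathbb T^p$ with normalized Haar measure and the maximum distance, which agrees with $|\cdot|$ on $[0,1]^p$. Write $W_1$ for the corresponding Wasserstein distance and $\mathcal F\mu(b)=\int e^{i\langle b,\xi\rangle}d\mu(\xi)$ for $b\in\mathbb Z^p$.

### 3.1 A localized kernel with small spectrum

For $p\ge1$ and $0<\eta<1$, set
$$R^2=\rho^{-2}\big\{4\pi^2p+16\log^2(48p/\eta)\big\},\qquad K(p,\eta)=\lceil9R^2\rceil.$$

**Lemma 1 (Simultaneous localization).** There is a probability density $\kappa$ on $\mathbb T^p$ that is a trigonometric polynomial with spectrum in $\{\|b\|_2\le2R\}$ and gives mass at least $1-\eta$ to $[-\rho/2,\rho/2]^p$.

The dimension and the failure probability enter additively: $K(p,\eta)\le C\{p+\log^2(1/\eta)\}$.

### 3.2 From low frequencies to fine scales

**Proposition 1 (Stability).** Let $\mu$ be a finitely supported probability measure on $\mathbb T^p$, and let $I$ be a set of at most $k$ coordinates. Suppose that any two support points within distance $\rho$ have $I$-coordinates within distance $\eta$. Let $K\ge K(p,\eta)$. If a probability measure $\nu$ satisfies
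$$\max_{\|b\|_2^2\le K}|\mathcal F\nu(b)-\mathcal F\mu(b)|\le\eta e^{-2K},$$
then the $I$-marginals satisfy $W_1(\mu_I,\nu_I)\le12\sqrt{k\eta}$.

No structure is required of $\nu$. The learner can therefore fit an arbitrary distribution, without searching over expansive systems.

### 3.3 The learner and its guarantee

Suppose $0\le\sigma\le\bar\sigma$, with $\bar\sigma$ known. Put
$$k=d(\Delta+2),\qquad\eta=\frac1k\Big(\frac{\varepsilon}{2200\,kL^2}\Big)^2,$$
and let $m$ be the smallest positive integer with $A\lambda^m\le\eta$. Set
$$K=K(kV(m),\eta),\qquad\delta=\tfrac12\eta\,e^{-(2+\bar\sigma^2/2)K},\qquad J=\lceil4K/\delta\rceil.$$
The observed windows are $Y_t=(y_{t-m},\dots,y_{t+m+1})\in\mathbb R^{p_0}$, where $p_0=dN(2m+2)$ and $m+1\le t\le n-m-1$. For a generic window $\xi$, let $\xi_{U,i}$ be its entries at vertices $U$ and time offset $i$.

**Algorithm 1 (LCD).**

1. For every $b\in\mathbb Z^{p_0}$ with $\|b\|_2^2\le K$, compute the average $S(b)$ of $e^{i\langle b,Y_t\rangle}$ over $t$.
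2. Consider probability measures $\nu$ on $\{0,1/J,\dots,1\}^{p_0}$ and variances $\tilde\sigma^2\in J^{-1}\mathbb Z\cap[0,\bar\sigma^2+1]$ such that
$$\max_{\|b\|_2^2\le K}\big|e^{-\tilde\sigma^2\|b\|_2^2/2}\mathcal F\nu(b)-S(b)\big|\le\delta.\tag{1}$$
Choose a feasible pair $(\widehat\nu,\widehat\sigma^2)$ with the largest variance. If none exists, return zero rules.
3. For each $v$, return a minimizer of $\int|f(\xi_{U,0})-\xi_{v,1}|\,d\widehat\nu(\xi)$ over sets $U$ of at most $\Delta+1$ vertices and $L$-Lipschitz functions $f$ with values in $[0,1]^d$.

Steps 2 and 3 consist of finitely many linear programs on the grid, with ties broken lexicographically. In Step 3, each component is extended to the cube with the same Lipschitz constant and clipped to $[0,1]$. The graph enters only through $N$, $\Delta$ and the number $V(m)$.

**Theorem 1 (Upper bound).** Let $0<\varepsilon\le1/2$ and $0\le\sigma\le\bar\sigma$. If
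$$n\ge\exp\big\{CV(C\log(1/\varepsilon))+C\log^2(1/\varepsilon)\big\}\log(2N),$$
then LCD satisfies $\mathbb E\max_v\ell_v\le\varepsilon$ for every member of $\mathcal C(G)$.

### 3.4 A matching lower bound

**Theorem 2 (Lower bound).** Suppose $\sigma>0$, $L\ge25$, $\rho\le1/4$ and $\lambda\ge1/4$. There are $c,\varepsilon_0>0$, depending only on $\Delta,L,\sigma$, with the following property. For every connected $G$ with maximum degree at most $\Delta$ and $N\ge2\Delta+1$, and every $\varepsilon\le\varepsilon_0$,
$$n^\star(\varepsilon)\ge\exp\{cV(c\log(1/\varepsilon))\}.$$

The conditions on $L,\rho,\lambda$ ensure that the class contains the following example. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le4$ that equals $0$ on $(-\infty,1/6]$ and $1$ on $[1/2,\infty)$. All vertices but one run the same scalar map, linearly coupled along a tree:
$$f_u=8x_u-4\chi(x_u)-8\gamma\sum_{u'\text{ child of }u}x_{u'}.\tag{2}$$
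The remaining vertex $v$ reads one neighbor $w$:
$$f_v=\tfrac12+s\,\zeta\,\chi(x_w)\cos(\omega x_w),\qquad s\in\{-1,1\}.\tag{3}$$
The learner may know everything about the rules except $s$.

The proof allows any $\gamma\in(0,1/(8\Delta)]$. It also allows the rules to have uniformly bounded derivatives up to any fixed order $\alpha$. The constants then depend on $\gamma$ and $\alpha$ as well.

The difficulty comes from the factor $e^{i\omega x_w}$, which is a product of contributions from the whole light cone. Noise attenuates a constant fraction of these contributions, and the attenuations multiply.

## 4 Examples

Assume the conditions of Theorem 2. Connectivity gives $|B(v,r)|\ge\min(r+1,N)$ for integer $r$. Hence, when $N\ge\log(1/\varepsilon)$, the term $\log^2(1/\varepsilon)$ in Theorem 1 is absorbed, and
$$\exp\{cV(c\log(1/\varepsilon))\}\le n^\star(\varepsilon)\le\exp\{CV(C\log(1/\varepsilon))\}\log(2N).\tag{4}$$
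In the first two examples we take $\log N\le1/\varepsilon$, so that the last factor is absorbed too.

**Lattices.** On a $D$-dimensional discrete torus of side at least $\log(1/\varepsilon)$, with $D\ge1$, both volumes in (4) have order $\log^{D+1}(1/\varepsilon)$. Thus
$$\log n^\star(\varepsilon)=\Theta\big(\log^{D+1}(1/\varepsilon)\big).$$
The sample complexity exceeds every polynomial in $1/\varepsilon$, but is far below that of classical deconvolution.

**Expanders and regular trees.** Suppose $N\ge1/\varepsilon$ and $\max_v|B(v,r)|\ge\min(N,e^{ar})$ for all integers $r\ge0$ and a fixed $a>0$. Since also $|B(v,r)|\le(\Delta+1)^r$,
$$\log n^\star(\varepsilon)=\varepsilon^{-\Theta(1)}.$$
Here the exponential cost of deconvolution persists despite expansiveness.

**A fixed network.** Once $c\log(1/\varepsilon)\ge N$, Theorem 2 gives $n^\star(\varepsilon)\ge\varepsilon^{-c'N}$, with $c'>0$ independent of $N$. The exponent grows with the size of the network, although each rule has at most $\Delta+1$ inputs.

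## 5 Conclusion

For large expansive networks, the cost of learning under Gaussian measurement noise is exponential in the volume of a light cone of depth $\Theta(\log(1/\varepsilon))$. The geometry of the graph therefore decides whether learning is quasi-polynomial or exponential.

The bounds match up to constants in the exponent and the radius, and up to the factor $\log(2N)$. We do not claim that the upper bound is sharp when $N$ is much smaller than $\log(1/\varepsilon)$. The results are statistical: the linear programs in LCD have size exponential in $N$. Efficient algorithms, partial observations and networks constrained to share one rule are not treated here.

## References

- Blanke, D., Bosq, D., and Guégan, D. (2003). Modelization and nonparametric estimation for a dynamical system with noise. HAL: halshs-00201315.
- Buhrman, H., Newman, I., Röhrig, H., and de Wolf, R. (2007). Robust polynomials and quantum algorithms. *Theory of Computing Systems* 40.
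- Bunimovich, L. A., and Sinai, Ya. G. (1988). Spacetime chaos in coupled map lattices. *Nonlinearity* 1.
- Carroll, R. J., and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association* 83.
- Fan, J., and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Annals of Statistics* 21.
- Huang, Y., Botvinick-Greenhouse, J., and Yang, Y. (2026). Data-adaptive learning of dynamical systems by matching transfer operators and invariant measures. arXiv:2607.00391.
- Kachaiev, O., Villa, S., and Rosasco, L. (2026). Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399.
- Lalley, S. P. (1999). Beneath the noise, chaos. *Annals of Statistics* 27.
- Lalley, S. P., and Nobel, A. B. (2006). Denoising deterministic time series. arXiv:nlin/0604052.
- Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Annals of Statistics* 17.
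- Maldonado, C. (2011). Fluctuation bounds for chaos plus noise in dynamical systems. arXiv:1112.3696.
- McGoff, K., Mukherjee, S., Nobel, A., and Pillai, N. (2015). Consistency of maximum likelihood estimation for some dynamical systems. *Annals of Statistics* 43.
- McGoff, K., Mukherjee, S., and Pillai, N. (2015). Statistical inference for dynamical systems: a review. *Statistics Surveys* 9.
- Sherstov, A. A. (2013). Making polynomials robust to noise. *Theory of Computing* 9.
- Steinwart, I., and Anghel, M. (2009). Consistency of support vector machines for forecasting the evolution of an unknown ergodic dynamical system from observations with unknown noise. *Annals of Statistics* 37.
- Wu, Y., and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.
- Yudin, V. A. (1976). The multidimensional Jackson theorem. *Mathematical Notes* 20.

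# Appendices

## A LCD construction and proofs

We construct the kernel, use it to prove stability, and then analyze Algorithm 1.

### A.1 The kernel

**Proof of Lemma 1.** Let $\|\cdot\|$ denote the $L^2$ norm, and put
$$h=\log(48p/\eta)\ge3,\qquad\theta=\frac{\rho^2}{16h},\qquad a_0=\Big(\frac{2\pi}{\rho}\Big)^2.$$
Then $\theta a_0=\pi^2/(4h)\le1$ and $R^2=a_0p+h/\theta$.

Let $\psi_0(u)$ be proportional to $\cos(2\pi u/\rho)$ for $|u|\le\rho/4$ and zero elsewhere on $\mathbb T$, with $\|\psi_0\|=1$. Its Fourier coefficients satisfy $\sum_bb^2|\mathcal F\psi_0(b)|^2=\|\psi_0'\|^2=a_0$. Define $\psi(u)=\mathbb E\psi_0(u-Z)$, where $Z\sim N(0,\theta)$. Parseval's identity and Jensen's inequality give
$$\|\psi\|^2=\sum_be^{-\theta b^2}|\mathcal F\psi_0(b)|^2\ge e^{-\theta a_0}\ge e^{-1}.$$

Outside $[-\rho/2,\rho/2]$, only the event $|Z|>\rho/4$ contributes to $\psi$. By Minkowski's inequality, the $L^2$ norm of $\psi$ there is at most $\mathbb P(|Z|>\rho/4)\le2e^{-h/2}$. Set $\Psi=(\psi/\|\psi\|)^{\otimes p}$. A union bound shows that the probability density $\Psi^2$ has mass at most $11pe^{-h}$ outside the cube $[-\rho/2,\rho/2]^p$.

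On the Fourier side,
$$\sum_be^{\theta\|b\|_2^2}|\mathcal F\Psi(b)|^2=\|\psi\|^{-2p}\le e^{\theta a_0p}.$$
Let $\Psi_R$ be the Fourier truncation of $\Psi$ to $\|b\|_2\le R$. It is real, and Markov's inequality gives $\|\Psi-\Psi_R\|^2\le e^{-h}$. In particular, $\|\Psi_R\|^2\ge1/2$.

The density $\kappa=\Psi_R^2/\|\Psi_R\|^2$ has spectrum in $\|b\|_2\le2R$. Its mass outside the cube is at most $4(11p+1)e^{-h}\le\eta$. ∎

### A.2 Stability

**Proof of Proposition 1.** Order the support of $\mu$. For $y\in\mathbb T^p$, let $\operatorname{dec}(y)$ be the $I$-coordinates of the first support point within distance $\rho/2$ of $y$, or zero if there is none.

Let $\Phi(u)=\sum_{i\in I}(1-\cos u_i)$. Let $g$ be a $1$-Lipschitz function on $\mathbb T^I$ with $g(0)=0$, so that $|g|\le\pi$. With $\kappa$ from Lemma 1, define
$$F(\xi)=\int\Phi(\xi_I-\operatorname{dec}(y))\,\kappa(y-\xi)\,dy,\qquad\tilde g(\xi)=\int g(\operatorname{dec}(y))\,\kappa(y-\xi)\,dy.$$
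Both are trigonometric polynomials in $\xi$ with spectrum in $\|b\|_2\le2R+1\le\sqrt K$. They are bounded by $2k$ and $\pi$, respectively, and so are their Fourier coefficients. Since $p\le K$, the number of frequencies is at most
$$e^K\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^p\le e^K2^p\le e^{2K}.$$
Consequently,
$$\Big|\int F\,d(\nu-\mu)\Big|\le2k\eta,\qquad\Big|\int\tilde g\,d(\nu-\mu)\Big|\le\pi\eta.\tag{A.1}$$

Suppose $\xi$ is in the support of $\mu$ and $y$ is within $\rho/2$ of $\xi$. The support point chosen by the decoder is then within $\rho$ of $\xi$, so $\operatorname{dec}(y)$ is within $\eta$ of $\xi_I$. Lemma 1 gives $F(\xi)\le k\eta^2/2+2k\eta\le3k\eta$. By (A.1), $\int F\,d\nu\le5k\eta$.

The inequality $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$ and Jensen's inequality give, for every $\xi$,
$$|g(\xi_I)-\tilde g(\xi)|\le\pi\sqrt{F(\xi)/2}.$$
Integrating this under each measure and using (A.1), we obtain
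$$\Big|\int g\,d(\nu_I-\mu_I)\Big|\le\pi\eta+\pi\sqrt{3k\eta/2}+\pi\sqrt{5k\eta/2}\le12\sqrt{k\eta}.$$
Kantorovich duality completes the proof. ∎

### A.3 Analysis of the learner

**Proof of Theorem 1.** Clipping the true rules to $[0,1]^d$ preserves their Lipschitz constants and their values on the trajectory, so we assume they are clipped. Let $\mu$ be the empirical law of the noise-free windows corresponding to the $Y_t$. Then $\mathbb ES(b)=e^{-\sigma^2\|b\|_2^2/2}\mathcal F\mu(b)$.

**Concentration.** An integer vector with $\|b\|_2^2\le K$ has $\|b\|_1\le K$. There are therefore at most $(2p_0+1)^K$ such vectors.

Split the time indices into residue classes modulo $2m+2$. Windows in one class are independent. If $n\ge8(m+1)$, each class has at least $n/(4m+4)$ members. Apply Hoeffding's inequality to the real and imaginary parts in each class. The event
$$\max_{\|b\|_2^2\le K}|S(b)-\mathbb ES(b)|\le\delta/2\tag{A.2}$$
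then fails with probability at most
$$8(m+1)(2p_0+1)^K\exp\Big\{-\frac{n\delta^2}{64(m+1)}\Big\}.$$

Each of $m$, $\log(1/\delta)$ and $\log(1/\varepsilon)$ is at most $CK$. Thus $n\ge e^{CK}\log(2N)$ makes this probability at most $\varepsilon/4$ and also ensures $2m/(n-1)\le\varepsilon/4$. The hypothesis of the theorem implies this condition, because $m\le C\log(1/\varepsilon)$ and $K\le C\{V(m)+\log^2(1/\varepsilon)\}$. We now work on (A.2).

**Feasibility.** Round $\mu$ to the grid, and round $\sigma^2$ up to a multiple of $1/J$. These operations change $e^{-\sigma^2\|b\|_2^2/2}\mathcal F\mu(b)$ by at most $K/J+K/(2J)\le\delta/2$. The rounded pair therefore satisfies (1). By maximality, $\beta^2:=\widehat\sigma^2-\sigma^2\ge0$.

Let $\nu'$ be $\widehat\nu*N(0,\beta^2I)$ reduced modulo $2\pi$. By (1) and (A.2),
$$\max_{\|b\|_2^2\le K}|\mathcal F\nu'(b)-\mathcal F\mu(b)|\le\tfrac32\delta\,e^{\sigma^2K/2}\le\eta e^{-2K}.\tag{A.3}$$

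**Local marginals.** Fix $v$ and a set $U$ of at most $\Delta+1$ vertices. Let $I$ index the at most $k$ coordinates of $(\xi_{U,0},\xi_{v,1})$. Restrict both measures to the space-time set
$$\Big(\bigcup_{u\in U}B(u,m)\times[-m,m]\Big)\cup\big(B(v,m)\times[-m+1,m+1]\big).$$
This set carries at most $kV(m)$ coordinates. Assumption 1 gives the support condition of Proposition 1, and (A.3) gives its Fourier condition. Hence, simultaneously for all $U$ and $v$,
$$W_1(\nu'_I,\mu_I)\le\tau:=12\sqrt{k\eta}.\tag{A.4}$$

**The excess variance.** Suppose $\beta>0$. Take any $v$ and $U=B(v,1)$. The measure $\mu_I$ is supported on the graph of $f_v$. By (A.4) and Markov's inequality, a draw from $\nu'_I$ is within $2\tau$ of this graph with probability at least $1/2$.

Condition on everything except the Gaussian variable added to one coordinate of $\xi_{v,1}$. Because $f_v$ is $L$-Lipschitz, the values of that coordinate compatible with the event form a set of diameter at most $4(1+L)\tau$. This set has length at most $8(1+L)\tau$, which is at most $1$ by the choice of $\eta$.

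A wrapped $N(0,\beta^2)$ variable has Lebesgue density at most $1/(\beta\sqrt{2\pi})+1/(2\pi)$, by unimodality of the Gaussian density. Thus
$$\frac12\le\frac{8(1+L)\tau}{\beta\sqrt{2\pi}}+\frac1{2\pi},$$
which gives $\beta\le10(1+L)\tau$. Since $W_1(\widehat\nu_I,\nu'_I)\le k\beta$, we obtain, for all $U$ and $v$,
$$W_1(\widehat\nu_I,\mu_I)\le22kL\tau.\tag{A.5}$$

**Regression.** The integrand in Step 3 is $2L$-Lipschitz, and the true rule has zero loss under $\mu$. Apply (A.5) once to the true rule and once to the selected rule. The selected rule then has loss at most $88kL^2\tau\le\varepsilon/2$ under $\mu$.

The $2m$ omitted times contribute at most $\varepsilon/4$ to $\ell_v$. Since $\ell_v\le1$ always, failure of (A.2) contributes at most $\varepsilon/4$ to $\mathbb E\max_v\ell_v$. ∎

## B Lower-bound construction and proof

We construct random trajectories for (2)–(3), choose the frequency $\omega$, and show that the observations reveal little about $s$. It suffices to take $d=1$, since further coordinates can be set to zero.

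Fix $\gamma\in(0,1/(8\Delta)]$ and an integer $\alpha\ge1$. For Theorem 2 itself, take $\gamma=1/(8\Delta)$ and $\alpha=1$. Constants in this appendix depend only on $\Delta,L,\sigma,\gamma,\alpha$. Let $q\ge2\Delta$ be a sufficiently large integer.

### B.1 The network and its trajectories

Choose $v$ maximizing $|B(v,q)|$, and take a breadth-first tree of this ball. Let $w$ be a child of $v$ whose subtree $\mathcal T$ is largest. Since $|B(v,q)|\ge2\Delta+1$,
$$\frac{|B(v,q)|}{4\Delta}\le|\mathcal T|-1\le\Delta^q.$$
In (2), children are taken within $\mathcal T$, and vertices outside $\mathcal T$ have none.

Choose an integer $C_1=C_1(\Delta)\ge1$ such that $C_1j^2\Delta^je^{-C_1j/16}\le1/2$ for all $j\ge1$. Put
$$Q=C_1q,\qquad M=Q(|\mathcal T|-1),\qquad P=M+q^2.$$
Then $M\ge V(q)/(12\Delta)$ and $q+Q\le P\le e^{Cq}$. For an integer $n_B\ge1$ chosen below, let $n=(n_B+1)P$ and $t_i=iP$ for $1\le i\le n_B$.

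Define digits $a_{u,t}\in\{0,1\}$ for $u\ne v$ as follows:

- On $\mathcal T\setminus\{w\}$, they are independent and uniform.
- At $w$, they equal one exactly at the times $t_i$.
- Elsewhere, they are zero.

Let $(x_{u,t})_{u\ne v}$ be the bounded solution of
$$x_{u,t}=\tfrac12a_{u,t}+\tfrac18x_{u,t+1}+\gamma\sum_{u'\text{ child of }u}x_{u',t}.\tag{B.1}$$
Write this as $x=a/2+Hx$. The nonnegative matrix $H$ has row and column sums at most $1/4$. Thus $x=\Gamma a$, where $\Gamma=\frac12(I-H)^{-1}$ has norm at most $2/3$ on both $\ell^\infty$ and $\ell^2$.

It follows that $x_{u,t}\in[0,1/6]$ if $a_{u,t}=0$, and $x_{u,t}\in[1/2,2/3]$ otherwise. Hence $a_{u,t}=\chi(x_{u,t})$, and (B.1) is the dynamics (2). Define $x_{v,t}$ by (3).

If $l(u)<q$ is the depth of $u$ below $w$, counting paths in the series for $\Gamma$ gives
$$x_{w,t}=\sum_{u\in\mathcal T}\sum_{j\ge0}g_{l(u),j}\,a_{u,t+j},\qquad g_{l,j}=\tfrac12\gamma^l\binom{l+j}{j}8^{-j}.\tag{B.2}$$
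Set
$$g_*=\tfrac12\gamma^q8^{-q-Q},\qquad\Omega=6/g_*,\qquad\zeta=(5\Omega)^{-\alpha}\ge e^{-Cq}.$$
We will choose $|\omega|\le\Omega$.

**Membership in the class.** Rule (2) is $25$-Lipschitz. Rule (3) takes values in $[0,1]$ and is $1$-Lipschitz, since $\zeta(4+\Omega)\le1$. Derivatives up to order $\alpha$ are bounded independently of $q$.

At any $u\ne v$, two visited states within $1/4$ have the same digit. When digits agree, (B.1) bounds a discrepancy by one quarter of the largest discrepancy at the next time or at a child. Agreement of digits on the cone of radius $m$ therefore bounds the central discrepancy by $4^{-m-1}$. At $v$, for $m\ge1$, apply this bound to $w$ at the preceding time with radius $m-1$. The case $m=0$ is trivial.

Thus Assumption 1 holds with $(\rho,\lambda,A)=(1/4,1/4,1)$, for both signs and every realization of the digits.

### B.2 Choice of the frequency

**Lemma B.1.** There is $\omega$ with $|\omega|\le\Omega$ such that, for every integer $1\le h\le M$,
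$$\sum_{u\in\mathcal T\setminus\{w\}}\ \sum_{j=q}^{q+Q-1}\sin^2\big(h\omega g_{l(u),j}/2\big)\ge M/4.\tag{B.3}$$

**Proof.** Draw $\omega$ from the density $(1-\cos a\omega)/(\pi a\omega^2)$, with $a=g_*/2$. Its characteristic function is $(1-|\xi|/a)_+$, and
$$\mathbb P(|\omega|>\Omega)\le\frac4{\pi a\Omega}<\frac12.$$

Fix $l<q$ and $1\le h\le M$. For $q\le j<q+Q$, we have $g_{l,j}\ge g_*$ and
$$\frac{g_{l,j+1}}{g_{l,j}}=\frac{l+j+1}{8(j+1)}\le\frac14.$$
Every nonempty signed sum of the numbers $hg_{l,j}$ therefore has absolute value at least $2g_*/3>a$. Expanding the Riesz product gives
$$\mathbb E\prod_{j=q}^{q+Q-1}\big\{1+\tfrac14\cos(h\omega g_{l,j})\big\}=1.$$

Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, this product exceeds $e^{Q/16}$ whenever $\sum_j\cos(h\omega g_{l,j})>Q/2$. That event has probability at most $e^{-Q/16}$. Its union over $l$ and $h$ has probability at most $qMe^{-Q/16}\le1/2$.

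Some $|\omega|\le\Omega$ avoids all these events. The identity $2\sin^2(z/2)=1-\cos z$ then gives (B.3). ∎

Fix this $\omega$.

### B.3 Indistinguishability of the signs

Let $A_i$ be the digits at times $t_i,\dots,t_i+P-1$, which we call block $i$. Let $\tilde x^{(i)}$ be the state at time $t_i$ obtained by setting all digits after block $i$ to zero, with $\tilde x^{(i)}_v=x_{v,t_i}=1/2$. It depends only on $A_i$.

If two solutions of (B.1) have the same digits at time $t$, their maximum discrepancies satisfy $E_t\le E_{t+1}/8+E_t/8$. Hence
$$|x_{t_i}-\tilde x^{(i)}|\le7^{-P}.\tag{B.4}$$

Let $\vartheta<1$ be the total variation distance between $N(0,\sigma^2)$ and $N(1,\sigma^2)$, and put $c_1=(1-\vartheta)/8$.

**Lemma B.2.** For each $i$, the laws of $(y,A_i)$ under $s=1$ and $s=-1$ have total variation distance at most $Cn_Be^{-c_1M}+\zeta/\sigma$.

**Proof.** We pass to a more informative experiment that splits into independent blocks.

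**Splitting the Gaussian noise.** Let $\Gamma_n$ consist of the rows of $\Gamma$ with $1\le t\le n$. Suppose we observe $\bar a=a+\sigma Z$, where $Z$ has independent standard Gaussian entries. Since $\|\Gamma_n\|\le1$, we can form
$$\Gamma_n\bar a+N\big(0,\sigma^2(I-\Gamma_n\Gamma_n^\top)\big)$$
with independent added noise. Given the digits, this has the law of the observations away from $v$.

At $v$, the only observations that depend on the digits or on $s$ are, after centering,
$$O_j=s\zeta\cos(\omega x_{w,t_j})+\sigma Z_j',\qquad1\le j\le n_B.$$

**Replacing noise by erasures.** The laws $N(0,\sigma^2)$ and $N(1,\sigma^2)$ share a mixture component of weight $1-\vartheta$. Thus $\bar a$ can be simulated from a record $\mathcal E$ that independently reveals each random digit with probability $\vartheta$ and otherwise erases it. Neither simulation uses $s$. It suffices to compare the laws of $(\mathcal E,O,A_i)$.

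By (B.4) and $\zeta\Omega\le1$, replacing $x_{w,t_j}$ by $\tilde x_w^{(j)}$ in every $O_j$ changes each law by at most $n_B7^{-P}/\sigma$. After this replacement, the blocks are independent, and digits outside the blocks carry no information about $s$. The total variation distance is then at most the sum of the distances for the blocks.

Block $i$ contributes at most $\zeta/\sigma$, because its two conditional Gaussian means differ by at most $2\zeta$.

**Another block.** Fix $j\ne i$ and write $\Theta=\omega\tilde x_w^{(j)}$. Erased digits remain independent and uniform given $\mathcal E$. By (B.2), an erased digit with coefficient $g$ contributes a factor of modulus $|\cos(h\omega g/2)|$ to $\mathbb E[e^{ih\Theta}\mid\mathcal E]$. Using $|\cos z|\le1-\frac12\sin^2z$ and (B.3), we obtain
$$\mathbb E\big|\mathbb E[e^{ih\Theta}\mid\mathcal E]\big|=\prod_g\big\{\vartheta+(1-\vartheta)|\cos(h\omega g/2)|\big\}\le e^{-c_1M}\tag{B.5}$$
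for $1\le|h|\le M$. The product runs over the random digits in the block.

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and expand
$$\varphi_\sigma(o-\zeta\cos\theta)=\sum_{h\in\mathbb Z}\phi_h(o)e^{ih\theta}.$$
For complex $z$, we have $\int|\varphi_\sigma(o-z)|\,do=e^{(\operatorname{Im}z)^2/(2\sigma^2)}$. Shift the contour defining $\phi_h$ by $-i\operatorname{sign}(h)$. Since $\zeta\sinh1\le1$, this gives
$$\int|\phi_h(o)|\,do\le e^{1/(2\sigma^2)}e^{-|h|}.$$

Changing $s$ replaces $\theta$ by $\theta+\pi$, so it changes only the odd terms. By (B.5), the total variation distance for this block is at most
$$e^{1/(2\sigma^2)}\sum_{h\text{ odd}}e^{-|h|}\,\mathbb E\big|\mathbb E[e^{ih\Theta}\mid\mathcal E]\big|\le C(e^{-c_1M}+e^{-M}).$$
Summing over the blocks and using $P\ge M$ proves the lemma. ∎

### B.4 From testing to prediction

**Proof of Theorem 2.** Take $n_B=\lceil e^{c_1M/2}\rceil$. For sufficiently large $q$, the bound in Lemma B.2 is at most $1/8$. Since $P\ge q^2$ and $\zeta\ge e^{-Cq}$, we may also assume $(L+1)7^{-P}\le\zeta/8$.

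Fix $i$ and put $X=\cos(\omega\tilde x_w^{(i)})$. Equation (B.3) with $h=2$ gives $|\mathbb Ee^{2i\omega\tilde x_w^{(i)}}|\le e^{-M/8}$. For large $q$, therefore,
$$\mathbb E|X|\ge\mathbb EX^2\ge\tfrac12-\tfrac12e^{-M/8}\ge\tfrac38.$$

Consider any learner, and condition on its internal randomness. Both $X$ and $\widehat f_v(\tilde x^{(i)})$ are functions of $(y,A_i)$. The two values $1/2\pm\zeta X$ are $2\zeta|X|$ apart. Integrating the triangle inequality against the common part of the two laws gives
$$\frac12\sum_{s=\pm1}\mathbb E_s\big|\widehat f_v(\tilde x^{(i)})-\tfrac12-s\zeta X\big|\ge\zeta\big(\mathbb E|X|-\tfrac18\big)\ge\frac\zeta4.$$

By (B.4), returning to the true state and true response changes the error by at most $(L+1)7^{-P}\le\zeta/8$. Summing over the times $t_i$, we obtain
$$\frac12\sum_{s=\pm1}\mathbb E_s\ell_v\ge\frac{n_B}{n-1}\cdot\frac\zeta8\ge\frac\zeta{16P}\ge e^{-C_2q}.$$
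Every realization belongs to $\mathcal C(G)$, so the worst-case risk at this sample size is at least $e^{-C_2q}$.

Choose $q=\lfloor\log(1/\varepsilon)/(2C_2)\rfloor$, which is sufficiently large when $\varepsilon\le\varepsilon_0$. The risk then exceeds $\varepsilon$, and
$$n^\star(\varepsilon)>n\ge e^{c_1M/2}\ge\exp\Big\{\frac{c_1V(q)}{24\Delta}\Big\}.$$
This proves the theorem. ∎
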